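# Limit sets and strong convergence of the inertial Tseng viscosity method with a nonmonotone selection operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Uzor, Alakoya and Mewomo studied an inertial Tseng viscosity method for common solutions of a pseudomonotone variational inequality and a demicontractive fixed point problem in a Hilbert space. Its limit is selected by a strongly monotone operator $G=D-\gamma f$, where $f$ is a contraction. We keep their assumptions on the two problems and remove all monotonicity from $G$. We assume that $G$ is continuous, of linear growth and of class $(S)_+$, that $G$ is coercive or the feasible set is bounded, and that the relaxation parameters do not approach the ends of their range too quickly. The iterates are then relatively compact in norm, and their cluster points form a chain transitive set of the projected dynamical system of $G$ on the solution set. If $f$ is Lipschitz and vanishing errors are allowed in the viscosity term, this description is exact: every such set occurs, and compactness fails for some problem whenever $G$ is not of class $(S)_+$. Under the same assumptions, the iterates converge strongly when $G$ is the gradient of a possibly nonconvex function with countably many stationary points on the solution set. For Lipschitz gradients satisfying a Gårding inequality, this holds after almost every constant shift from a suitable finite-dimensional subspace.

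**Keywords:** Tseng's extragradient method, viscosity approximation, demicontractive mapping, class $(S)_+$, chain transitive set, nonconvex selection, strong convergence

**MSC 2020:** 65K15, 47J25, 65J15, 37B20

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The variational inequality problem (VIP) for $A:H\to H$ asks for $p\in C$ with

$$\langle Ap,x-p\rangle\ge0\quad\forall x\in C. \tag{1}$$

We write $VI(C,A)$ for its solution set, and $F(U)$ for the fixed point set of a mapping $U:H\to H$. Our subject is the computation of a distinguished point of

$$\Omega=VI(C,A)\cap F(U). \tag{2}$$

**Definition 1.1.** An operator $G:H\to H$ is

1. *strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\nu\|x-y\|^2$ for some $\nu>0$ and all $x,y$;
2. *pseudomonotone* on a set $S$ if $\langle Gx,y-x\rangle\ge0$ implies $\langle Gy,y-x\rangle\ge0$ for $x,y\in S$, and *strictly pseudomonotone* on $S$ if the last inequality is strict when $x\ne y$;
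3. *coercive* if $\liminf_{\|x\|\to\infty}\langle Gx,x\rangle/\|x\|^2>0$;
4. *of class $(S)_+$* (see [1]) if $v_j\rightharpoonup v$ and $\limsup_j\langle Gv_j,v_j-v\rangle\le0$ imply $v_j\to v$.

The last property is a compactness condition. In finite dimensions every operator has it.

Uzor, Alakoya and Mewomo [2] combined Tseng's method [3] with inertia and with the viscosity step of Moudafi [4] and Marino and Xu [5]:

$$\begin{cases}r_n=x_n+\delta_n(x_n-x_{n-1}),\\ y_n=P_C(r_n-\psi_nAr_n),\\ z_n=y_n-\psi_n(Ay_n-Ar_n),\\ x_{n+1}=\alpha_n\gamma f(r_n)+(I-\alpha_nD)[(1-\beta_n)z_n+\beta_nUz_n].\end{cases} \tag{3}$$

They take $D$ strongly positive with coefficient $\bar\gamma$, and $f$ a $\rho$-contraction with $\gamma\rho<\bar\gamma$. The *selection operator* $G=D-\gamma f$ is then strongly monotone. Their main result [2, Theorem 4.4] asserts strong convergence to the point $p\in\Omega$ satisfying

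$$\langle Gp,q-p\rangle\ge0\quad\forall q\in\Omega. \tag{4}$$

Much subsequent work weakens the assumptions on $A$; for instance, [6] treats quasimonotone, non-Lipschitz operators. We are concerned instead with $G$. Maingé [7] allows strongly monotone Lipschitz operators, and Suzuki [8] allows Meir–Keeler contractions $f$. Yamada and Ogura [9] treat paramonotone operators over the bounded fixed point set of a quasi-shrinking mapping. All these selection operators are monotone, which excludes, for example, the minimisation of a nonconvex function over $\Omega$.

The closest nonmonotone results known to us are finite-dimensional. Iiduka [10] proves convergence under assumptions on the generated sequence itself. Samadi and Yousefian [11] minimise a nonconvex function over the solutions of a monotone VIP, using an inner loop that approximates the projection onto that set. Shah and Borkar [12] track a projected dynamical system on an intersection of convex sets by a scheme with two time scales.

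We show that the single-loop method (3) asymptotically follows the projected dynamical system [13]

$$w(t)\in\Omega,\qquad\langle\dot w(t)+Gw(t),q-w(t)\rangle\ge0\quad\forall q\in\Omega, \tag{5}$$

in norm, without monotonicity of $G$ and without an error bound for $\Omega$. Conditions A and B in Section 3 list our assumptions. In particular, $G$ is continuous, of linear growth and of class $(S)_+$, and either $G$ is coercive or $C$ is bounded. We prove the following.

(i) The iterates are relatively compact, and their cluster points form a chain transitive set of (5). If all such sets are singletons, the iterates converge strongly to a solution of (4) (Theorem 4.6).

(ii) For Lipschitz $f$, and with errors of size $o(\alpha_n)$ allowed in (3), the singleton condition is also necessary. In the same setting, $(S)_+$ is necessary for compactness over the whole problem class (Theorems 4.6 and 4.7).

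(iii) Strict pseudomonotonicity of $G$ on $\Omega$ suffices for strong convergence (Corollary 4.8). This contains [2, Theorem 4.4], after a necessary correction to its condition on $\beta_n$ (Remark 3.3).

(iv) Strong convergence holds for gradients of nonconvex functions with countably many stationary points on $\Omega$. For Lipschitz gradients satisfying a Gårding inequality, it holds after almost every constant shift from a finite-dimensional subspace (Theorem 4.9).

The description of limit sets by chain transitivity, its converse, and the related Lyapunov argument come from the work of Benaïm and Hirsch [14] and Benaïm, Hofbauer and Sorin [15]. That theory starts from a relatively compact path. Here demiclosedness gives information only about weak cluster points, so the main new step is the proof of compactness in Lemma 4.4.

Section 2 collects tools, and Section 3 states the algorithm. Section 4 contains the results and their proofs. Section 5 gives two examples, and Section 6 concludes.

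## 2 Preliminaries

**Definition 2.1.** A mapping $U$ with $F(U)\neq\emptyset$ is *$\tau$-demicontractive*, where $0\le\tau<1$, if

$$\|Ux-q\|^2\le\|x-q\|^2+\tau\|x-Ux\|^2\quad\forall x\in H,\ q\in F(U).$$

The mapping $I-U$ is *demiclosed at zero* if $v_j\rightharpoonup v$ and $v_j-Uv_j\to0$ imply $Uv=v$.

The fixed point set of a demicontractive mapping is closed and convex [2, Lemma 2.10]. We also use four standard facts.

**Lemma 2.2.**

(a) (Minty's lemma [16].) *If $T$ is continuous and pseudomonotone on a closed convex set $S$, then $VI(S,T)=\{p\in S:\langle Tx,x-p\rangle\ge0\ \forall x\in S\}$. In particular, this set is closed and convex.*

(b) (Opial's lemma [17].) *Let $S\ne\emptyset$. If $\lim_j\|v_j-q\|$ exists in $\mathbb R$ for every $q\in S$, and all weak cluster points of $\{v_j\}$ lie in $S$, then $\{v_j\}$ converges weakly.*

(c) (Helly's theorem.) *A uniformly bounded sequence of nonincreasing real functions on an interval has a pointwise convergent subsequence.*

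(d) (Consequence of the area formula [18].) *If $h:\mathbb R^k\to\mathbb R^k$ is Lipschitz, then $h^{-1}(v)$ is countable for almost every $v$.*

Countable sets may be finite. In the rest of this section, $\Omega$ is nonempty, closed and convex, and $G$ is continuous.

**Lemma 2.3.** *Let $w$ be a Lipschitz function from an interval into $\Omega$, and let $b$ be a continuous $H$-valued function on that interval. The following are equivalent:*

(a) *for almost every $t$, $\langle\dot w(t)+b(t),q-w(t)\rangle\ge0$ for all $q\in\Omega$;*

(b) *for all $q\in\Omega$ and $s\le t$,*

$$\|w(t)-q\|^2\le\|w(s)-q\|^2-2\int_s^t\langle b,w-q\rangle. \tag{6}$$

*In this case $\langle b,\dot w\rangle=-\|\dot w\|^2$, and hence $\|\dot w\|\le\|b\|$, almost everywhere.*

*Proof.* Integration of (a) gives (b). Conversely, (b) gives the inequality in (a) at every interior point where $w$ is differentiable. At such a point, take $q=w(t\pm h)$, divide by $h$ and let $h\downarrow0$. This yields $\langle\dot w+b,\dot w\rangle=0$. □

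**Definition 2.4** (cf. [15]). A *trajectory* is a Lipschitz function from an interval into $\Omega$ that satisfies (5) almost everywhere. An *$(\varepsilon,T)$-chain in $\Lambda$ from $a$ to $b$* is a list of trajectories $w_i:[0,T_i]\to\Lambda$, $1\le i\le k$, with $k\ge1$, $T_i\ge T$ and

$$\|w_1(0)-a\|<\varepsilon,\qquad\|w_i(T_i)-w_{i+1}(0)\|<\varepsilon\ \ (i<k),\qquad\|w_k(T_k)-b\|<\varepsilon.$$

A set $\Lambda\subset\Omega$ is *chain transitive* if it is nonempty and compact, and such a chain exists for all $a,b\in\Lambda$ and $\varepsilon,T>0$.

A singleton $\{p\}$ is chain transitive exactly when $p$ solves (4).

**Lemma 2.5.** *Let $Y:[0,\infty)\to H$ have relatively compact range. Suppose that*

$$\|Y(t')-Y(t)\|\le M(t'-t)+\eta(t)\qquad(t\le t'\le t+1),$$

*where $\eta(t)\to0$ as $t\to\infty$. Then every sequence $s_j\to\infty$ has a subsequence along which $Y(s_j+\cdot)$ converges locally uniformly on $\mathbb R$ to an $M$-Lipschitz function.*

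*Proof.* A diagonal argument gives convergence at every rational time. The displayed inequality makes the limit $M$-Lipschitz and extends the convergence, uniformly, to each bounded interval. □

## 3 The algorithm

Put $G=D-\gamma f$ and $d_n=\beta_n(1-\tau-\beta_n)$. Assumptions (A1)–(A4) below are those of [2]. Assumptions (A5) and (A6) replace the strong positivity of $D$ and the contractivity of $f$.

**Condition A**

(A1) $C$ is nonempty, closed and convex.

(A2) $\Omega=VI(C,A)\cap F(U)\ne\emptyset$.

(A3) $A$ is pseudomonotone and $L$-Lipschitz on $H$, and sequentially weakly continuous on $C$.

(A4) $U$ is $\tau$-demicontractive and $I-U$ is demiclosed at zero.

(A5) $D$ is bounded and linear, $\gamma>0$, and $f$ is continuous with $\sup_x\|f(x)\|/(1+\|x\|)<\infty$. Either $G$ is coercive or $C$ is bounded.

(A6) $G$ is of class $(S)_+$.

**Condition B**

(B1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

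(B2) $\varepsilon_n>0$, $\varepsilon_n/\alpha_n\to0$, $\beta_n\in(0,1-\tau)$ and $\alpha_n/d_n\to0$.

**Algorithm 3.1.**

**Step 0.** Choose $\delta,\psi_1>0$, $\phi\in(0,1)$ and $x_0,x_1\in H$. Set $n=1$.

**Step 1.** Choose $\delta_n\in[0,\delta]$ with $\delta_n\|x_n-x_{n-1}\|\le\varepsilon_n$, and put $r_n=x_n+\delta_n(x_n-x_{n-1})$.

**Step 2.** Put $y_n=P_C(r_n-\psi_nAr_n)$ and $z_n=y_n-\psi_n(Ay_n-Ar_n)$.

**Step 3.** Put $g_n=(1-\beta_n)z_n+\beta_nUz_n$.

**Step 4.** With an error term $c_n\in H$, put

$$x_{n+1}=\alpha_n\big(\gamma f(r_n)+c_n\big)+(I-\alpha_nD)g_n.$$

**Step 5.** If $Ar_n\ne Ay_n$, put $\psi_{n+1}=\min\{\psi_n,\ \phi\|r_n-y_n\|/\|Ar_n-Ay_n\|\}$. Otherwise put $\psi_{n+1}=\psi_n$. Increase $n$ by one and go to Step 1.

A *run* is a sequence $\{x_n\}$ generated in this way with $c_n\to0$. The choice $c_n=0$ gives exactly the algorithm of [2].

**Remark 3.2.**

(i) Suppose that $G=G_0+G_1$, where $G_0$ is strongly monotone and $G_1$ maps bounded sets to relatively compact sets. Then (A6) holds, because $v_j\rightharpoonup v$ implies $\langle G_0v+G_1v_j,v_j-v\rangle\to0$. Thus (A5) and (A6) hold in the setting of [2]. They continue to hold if any continuous compact mapping with bounded range, however large, is added to $f$.

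(ii) Let $f$ be a Meir–Keeler contraction of $H$. For each $\varepsilon>0$ there is $\rho<1$ such that $\|f(x)-f(y)\|\le\rho\|x-y\|$ whenever $\|x-y\|\ge\varepsilon$ [8]. Hence $I-f$ is strictly monotone, coercive and of class $(S)_+$.

**Remark 3.3.** The requirement $\alpha_n/d_n\to0$ holds whenever $\{\beta_n\}$ lies in a compact subinterval of $(0,1-\tau)$. In [2] only $\beta_n\in(a,1-\tau)$ is stated, but the derivation of (40) there uses a positive lower bound for $d_n$. The stated condition is not sufficient, as the following example shows. (For Halpern's iteration, see Suzuki [19].)

Take $H=C=\mathbb R$, $A=0$, $U=-I$, $\tau=0$, $D=I$, $\gamma=1$, $f\equiv1$ and $\delta_n=c_n=0$, with

$$\alpha_n=\frac{2+(-1)^n}{n+3},\qquad\beta_n=1-\frac1{(n+1)^2}.$$

Here $\Omega=\{0\}$. If $x_n\to0$, then $x_{n+1}+x_n=\alpha_n+o(1/n)$. Hence $x_{n+2}-x_n=(2+o(1))/n$ for odd $n$, which is impossible.

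## 4 Convergence analysis

In Lemmas 4.1–4.5 we assume Conditions A and B, but require only that $\{c_n\}$ be **relatively compact**. This extra freedom is needed for the converse part of Theorem 4.6. Define

$$e_n=\big(\|r_n-y_n\|^2+\|z_n-Uz_n\|^2\big)^{1/2}.$$

The first two lemmas are essentially in [2]. We include short proofs.

**Lemma 4.1.** *There is $\bar\phi<1$ such that, with $\theta=1-\bar\phi^2$, for all large $n$ and all $q\in\Omega$ we have $\|z_n-y_n\|\le\bar\phi\|r_n-y_n\|$, $\|g_n-q\|\le\|z_n-q\|$, and*

$$\|g_n-q\|^2\le\|r_n-q\|^2-\theta d_ne_n^2,\qquad\|g_n-r_n\|\le3e_n. \tag{7}$$

*Proof.* The sequence $\{\psi_n\}$ is nonincreasing and bounded below by $\min\{\psi_1,\phi/L\}$, so $\psi_n/\psi_{n+1}\to1$. Step 5 gives $\|z_n-y_n\|\le\phi(\psi_n/\psi_{n+1})\|r_n-y_n\|$. This proves the first assertion, for any $\bar\phi\in(\phi,1)$, and the bound on $\|g_n-r_n\|$.

We have $r_n-z_n=(r_n-\psi_nAr_n-y_n)+\psi_nAy_n$. The projection inequality and pseudomonotonicity therefore give $\langle r_n-z_n,y_n-q\rangle\ge0$, which is equivalent to

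$$\|z_n-q\|^2\le\|r_n-q\|^2-\|r_n-y_n\|^2+\|z_n-y_n\|^2.$$

Demicontractivity gives $\|g_n-q\|^2\le\|z_n-q\|^2-d_n\|z_n-Uz_n\|^2$. Since $d_n,\theta\le1$, the remaining assertions follow. □

**Lemma 4.2.** *If $n_j\to\infty$, $e_{n_j}\to0$ and $r_{n_j}\rightharpoonup v$, then $v\in\Omega$.*

*Proof.* Both $y_{n_j}$ and $z_{n_j}$ converge weakly to $v$, so $v\in C\cap F(U)$. If $Av=0$, we are done. Otherwise fix $x\in C$. The projection inequality and the Lipschitz property give $\liminf_j\langle Ay_{n_j},x-y_{n_j}\rangle\ge0$.

Put $x^s=x+sAv$ with $s>0$. Since $Ay_{n_j}\rightharpoonup Av$, we have $\langle Ay_{n_j},x^s-y_{n_j}\rangle>0$ for large $j$. Pseudomonotonicity and passage to the limit give $\langle Ax^s,x^s-v\rangle\ge0$. Let $s\downarrow0$ and apply Lemma 2.2(a). □

We now pass to continuous time. Put $t_1=0$ and $t_{n+1}=t_n+\alpha_n$, and set

$$X(t)=r_n,\qquad c(t)=c_n,\qquad e(t)=e_n\qquad(t_n\le t<t_{n+1}).$$

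Given $s_j\to\infty$, write $X^j=X(s_j+\cdot)$, and define $c^j$ and $e^j$ in the same way. Note that $\|r_n-x_n\|\le\varepsilon_n\to0$.

**Lemma 4.3.** *The sequence $\{x_n\}$ is bounded. There are $n_0$ and $M\ge\sup_n\|Gr_n-c_n\|$ such that*

$$\|x_{n+1}-q\|\le\|x_n-q\|+M\alpha_n\qquad(n\ge n_0,\ q\in\Omega). \tag{8}$$

*Moreover, let $s_j\to\infty$, and fix $q\in\Omega$ and $s\le t$. Then $\int_s^t(e^j)^2\to0$ and*

$$\|X^j(t)-q\|^2\le\|X^j(s)-q\|^2-2\int_s^t\langle GX^j-c^j,X^j-q\rangle+o(1). \tag{9}$$

*Proof.* Fix $q\in\Omega$, put $R_n=\|r_n-q\|$, and let $n$ be large. Step 4 reads

$$x_{n+1}=g_n-\alpha_nh_n,\qquad h_n=Gr_n-c_n+D(g_n-r_n).$$

By (7) and linear growth, there is $M_1$ such that $\|h_n\|\le M_1(1+R_n)$ and

$$|\langle h_n,g_n-q\rangle-\langle Gr_n-c_n,r_n-q\rangle|\le M_1(1+R_n)e_n.$$

We also have $R_n^2\le\|x_n-q\|^2+2\varepsilon_nR_n$ and

$$2M_1\alpha_n(1+R_n)e_n\le\frac\theta2d_ne_n^2+\frac{2M_1^2\alpha_n^2}{\theta d_n}(1+R_n)^2.$$

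Expanding $\|g_n-q-\alpha_nh_n\|^2$ and using (7) and (B2), we obtain

$$\|x_{n+1}-q\|^2+\frac\theta2d_ne_n^2\le\|x_n-q\|^2-2\alpha_n\langle Gr_n-c_n,r_n-q\rangle+o(\alpha_n)(1+R_n)^2. \tag{10}$$

Suppose that $G$ is coercive. When $R_n$ is large, the inner product in (10) is at least a fixed positive multiple of $R_n^2$. Hence there is $R$ such that, for large $n$, $\|x_n-q\|\ge R$ implies $\|x_{n+1}-q\|\le\|x_n-q\|$. If instead $\|x_n-q\|<R$ and $n$ is large, then $\|x_{n+1}-q\|\le R_n+\alpha_n\|h_n\|\le R+1$. Thus $\{x_n\}$ is bounded.

Suppose that $C$ is bounded. Lemma 4.1 gives $\|g_n-q\|\le\bar\phi R_n+2\operatorname{diam}C$. Hence $R_{n+1}\le(\bar\phi+M_1\alpha_n)R_n+O(1)$, and boundedness follows again.

Consequently $\{h_n\}$ is bounded. For all large $n$ and all $q\in\Omega$ we have $\|x_{n+1}-q\|\le\|x_n-q\|+\varepsilon_n+\alpha_n\|h_n\|$, which gives (8).

Summing (10) over the indices corresponding to $[s_j+s,s_j+t]$ gives (9), since the two incomplete end intervals contribute $o(1)$. The same summation bounds $\sum d_ne_n^2$ over these indices, uniformly in $j$. As $\alpha_n/d_n\to0$, the corresponding sums $\sum\alpha_ne_n^2$ tend to zero. □

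The next proof measures the failure of strong convergence by a function $m(t)$. Condition $(S)_+$ forces $m$ to decrease while it is positive, whereas we choose the time origin so that $m$ is largest at the end of the interval.

**Lemma 4.4.** *The sequence $\{x_n\}$ is relatively compact, and $\operatorname{dist}(x_n,\Omega)\to0$.*

*Proof.* Let $H_0$ be the closed linear span of $\{r_n\}$ and one point of $\Omega$. Choose a dense sequence $\{q_i\}$ in the separable set $\Omega_0=\Omega\cap H_0$. Put

$$Q_k=\{q_1,\dots,q_k\},\qquad R=\inf_k\ \limsup_{n\to\infty}\operatorname{dist}(r_n,Q_k).$$

Both assertions follow if $R=0$. Choose $n_j\to\infty$ with $\operatorname{dist}(r_{n_j},Q_j)\ge R-1/j$, and take $s_j=t_{n_j}$.

**Claim 1.** *Along a subsequence, $X^j(t)$ converges weakly to a point $w(t)\in\Omega_0$ for every $t$ in a set $Z$ of full measure in $[-1,0)$.*

By Lemma 4.3, we may assume that $e^j(t)\to0$ on such a set $Z$. By (8), $\|x_n-q_i\|-Mt_n$ is nonincreasing for $n\ge n_0$. Thus, on $[-1,0]$, the functions $t\mapsto\|X^j(t)-q_i\|-Mt$ differ uniformly by $o(1)$ from uniformly bounded nonincreasing functions. Helly's theorem, a diagonal argument and density give a subsequence for which

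$$\Phi(t,q)=\lim_j\|X^j(t)-q\|^2$$

exists for all $t\in[-1,0]$ and $q\in\Omega_0$. For $t\in Z$, Lemma 4.2 places every weak cluster point of $\{X^j(t)\}$ in $\Omega_0$. Opial's lemma proves the claim.

Put $m(t)=\inf_{q\in\Omega_0}\Phi(t,q)$. Weak convergence gives

$$\Phi(t,q)=m(t)+\|w(t)-q\|^2,\qquad m(t)=\lim_j\|X^j(t)-w(t)\|^2\qquad(t\in Z). \tag{11}$$

The definition of $R$ gives $m\le R^2$ on $[-1,0]$, and the choice of $n_j$ gives $m(0)\ge R^2$. By (8), $\sqrt{m(0)}\le\sqrt{m(t)}+M|t|$. Therefore

$$m(t)\le R^2,\qquad\lim_{t\uparrow0}m(t)=R^2. \tag{12}$$

For $t\in Z$, define

$$\kappa(t)=\liminf_j\langle GX^j(t),X^j(t)-w(t)\rangle.$$

The functions $w$ and $\kappa$ are bounded. They are measurable because $H_0$ is separable and the $X^j$ are step functions. If $\kappa(t)\le0$, then (A6) gives a strongly convergent subsequence of $\{X^j(t)\}$. In that case (11) gives $m(t)=0$, and hence $\kappa(t)=0$. Thus

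$$\kappa\ge0\ \text{ on }Z,\qquad\kappa(t)=0\ \Longrightarrow\ m(t)=0. \tag{13}$$

**Claim 2.** *For $s<t$ in $Z$, we have $m(t)+2\int_s^t\kappa\le m(s)$.*

Since $\{c_n\}$ is relatively compact, $\langle c^j(\sigma),X^j(\sigma)-w(\sigma)\rangle\to0$ for $\sigma\in Z$. Apply (9) with $q=w(s)$, and use (11) and Fatou's lemma. This gives

$$m(t)+\|w(t)-w(s)\|^2+2\int_s^t\kappa\le m(s)+2M\int_s^t\|w(\sigma)-w(s)\|\,d\sigma. \tag{14}$$

Put $V(t)=m(t)-2Mt\operatorname{diam}w(Z)$. By (13) and (14),

$$\|w(t)-w(s)\|^2\le V(s)-V(t)\qquad(s<t\text{ in }Z).$$

In particular, $V$ is nonincreasing on $Z$. Take a partition $s=\sigma_0<\dots<\sigma_N=t$ with points in $Z$ and mesh at most $h$. By the Cauchy–Schwarz inequality and $t-s\le1$,

$$\sum_i\int_{\sigma_i}^{\sigma_{i+1}}\|w(\sigma)-w(\sigma_i)\|\,d\sigma\le\sum_i(\sigma_{i+1}-\sigma_i)\sqrt{V(\sigma_i)-V(\sigma_{i+1})}\le\sqrt{h\,(V(s)-V(t))}.$$

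Sum (14) over the partition and let $h\to0$. This proves Claim 2.

Finally, let $t\uparrow0$ through $Z$ in Claim 2. By (12),

$$R^2+2\int_s^0\kappa\le m(s)\le R^2\qquad(s\in Z).$$

Hence $m=R^2$ on $Z$, and $\kappa=0$ almost everywhere. By (13), $R=0$. □

Let $\omega(x_n)$ denote the set of strong cluster points of $\{x_n\}$. By Lemma 4.4, it is a nonempty compact subset of $\Omega$.

**Lemma 4.5.** *We have $\|x_{n+1}-x_n\|\to0$. Suppose that $s_j\to\infty$ and that $c^j$ converges locally uniformly to a continuous function $\bar c$. Then a subsequence of $\{X^j\}$ converges locally uniformly to a Lipschitz function $w:\mathbb R\to\omega(x_n)$ such that, almost everywhere,*

$$\langle\dot w+Gw-\bar c,q-w\rangle\ge0\quad\forall q\in\Omega.$$

*Proof.* Summing (8) with $q=P_\Omega x_k$ gives

$$\|x_n-x_k\|\le2\operatorname{dist}(x_k,\Omega)+M(t_n-t_k)\qquad(n\ge k\ge n_0). \tag{15}$$

Together with Lemma 4.4, this proves the first assertion and shows that Lemma 2.5 applies to $X$. Passing to the limit in (9) gives (6) with $b=Gw-\bar c$. Now apply Lemma 2.3. □

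**Theorem 4.6.** *Assume Conditions A and B.*

(i) *Every run of Algorithm 3.1 is relatively compact, and $\omega(x_n)$ is a connected chain transitive subset of $\Omega$. Each of its points lies on a trajectory $\mathbb R\to\omega(x_n)$.*

(ii) *If every chain transitive subset of $\Omega$ is a singleton, then every run converges strongly to a point $p\in\Omega$ with $p=P_\Omega(I-D+\gamma f)(p)$. The point may depend on the run.*

(iii) *If $f$ is Lipschitz, then every chain transitive subset of $\Omega$ equals $\omega(x_n)$ for some run. In this case the hypothesis of (ii) is necessary and sufficient for the strong convergence of all runs.*

*Proof.* **Claim 1.** *Assertions (i) and (ii) hold.*

The cluster set of a relatively compact sequence with $\|x_{n+1}-x_n\|\to0$ is connected. For a run, Lemma 4.5 applies to every $s_j\to\infty$ with $\bar c=0$, so the limits it provides are trajectories. If $x_{n_j}\to a$, the choice $s_j=t_{n_j}$ gives a trajectory $w:\mathbb R\to\omega(x_n)$ with $w(0)=a$.

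Fix $a,b\in\omega(x_n)$ and $\varepsilon,T>0$. For all sufficiently large $s$, there is a trajectory $w$ in $\omega(x_n)$ such that

$$\sup_{0\le t\le2T}\|X(s+t)-w(t)\|<\varepsilon/2.$$

Indeed, a sequence $s_j\to\infty$ for which this fails would contradict Lemma 4.5. Choose such a large $s$, and $s'\ge s+T$, with $\|X(s)-a\|<\varepsilon/2$ and $\|X(s')-b\|<\varepsilon/2$. Divide $[s,s']$ into intervals with lengths in $[T,2T]$. The approximating trajectories on these intervals form an $(\varepsilon,T)$-chain from $a$ to $b$.

This proves (i). Assertion (ii) follows, since (4) is equivalent to $p=P_\Omega(p-Gp)$.

For the rest of the proof, let $f$ be Lipschitz and let $\Lambda$ be chain transitive.

**Claim 2.** *There is $W:[0,\infty)\to\Lambda$ satisfying the hypotheses of Lemma 2.5 such that $\{W(t_n)\}$ has cluster set $\Lambda$, and every locally uniform limit of shifts $W(s_j+\cdot)$, $s_j\to\infty$, is a trajectory.*

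Choose $a_k\in\Lambda$ with cluster set $\Lambda$, and a $(1/k,k)$-chain in $\Lambda$ from $a_k$ to $a_{k+1}$ for each $k$. Define $W$ by placing all the pieces of these chains on consecutive half-open intervals.

By Lemma 2.3, the pieces have the common Lipschitz constant $\max_{x\in\Lambda}\|Gx\|$. Their lengths tend to infinity and the jumps between them tend to zero, so Lemma 2.5 applies. On a fixed bounded interval, a late shift of $W$ has at most one jump, of vanishing size. Hence (6), with $b=GW$, passes to the limit, and the limit is a trajectory. Finally, the $k$th chain starts within $1/k$ of $a_k$, and $t_{n+1}-t_n\to0$. Thus $\{W(t_n)\}$ has cluster set $\Lambda$.

**Claim 3.** *Some run satisfies $r_n-W(t_n)\to0$.*

Let $\lambda=1+\operatorname{Lip}(G)$, and generate $\{x_n\}$ using

$$c_n=\lambda\big(W(t_n)-r_n\big).$$

The same sequence is generated by Algorithm 3.1 with $\tilde f=f-(\lambda/\gamma)I$ and $\tilde c_n=\lambda W(t_n)$. The operator $\tilde G=G+\lambda I$ is Lipschitz and strongly monotone, so it satisfies (A5) and (A6). The sequence $\{\tilde c_n\}$ is relatively compact. Lemmas 4.3–4.5 therefore apply to these data.

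Let $s_j\to\infty$. Along a subsequence, $W(s_j+\cdot)$ converges locally uniformly to a trajectory $\bar W$, and $\tilde c^{\,j}\to\lambda\bar W$ locally uniformly. Along a further subsequence, $X^j\to w$, where

$$\langle\dot w+Gw+\lambda(w-\bar W),q-w\rangle\ge0\quad\forall q\in\Omega.$$

Take $q=\bar W(t)$ here, take $q=w(t)$ in (5) for $\bar W$, and add. We obtain

$$\frac d{dt}\|w-\bar W\|^2\le-2\|w-\bar W\|^2\quad\text{a.e. on }\mathbb R.$$

Both functions are bounded on $\mathbb R$, so $w=\bar W$. Since $\{s_j\}$ was arbitrary, $X(t)-W(t)\to0$. Hence $c_n\to0$, so $\{x_n\}$ is a run for the original data, and $\omega(x_n)=\Lambda$. □

We next show that (A6) cannot be weakened for Lipschitz $f$.

**Theorem 4.7.** *Let $D$ be bounded and linear, let $f$ be Lipschitz, and assume Condition B. If $G$ is not of class $(S)_+$, then there are $C,A,U$ satisfying (A1)–(A5), with $\Omega$ a singleton, and a run with no strongly convergent subsequence.*

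*Proof.* There are $v_j\rightharpoonup q$ with $\|v_j-q\|\to R>0$ and $\limsup_j\langle Gv_j,v_j-q\rangle\le0$. Applying the Gram–Schmidt procedure to a suitable subsequence, we find orthonormal vectors $u_j$ with $\|v_j-q-Ru_j\|\to0$. Since $G$ is Lipschitz,

$$\limsup_j\langle G(q+Ru_j),u_j\rangle\le0. \tag{16}$$

Take $A=0$ and $\delta_n=0$, and let $C$ be the closed ball of radius $2R$ about $q$. Let $M_2>0$ bound $|\langle Gx,x-q\rangle|$ on $C$, and fix an integer $j_0\ge8M_2/R^2$.

*The sequence.* Divide $[0,\infty)$, at points of the grid $\{t_n\}$, into alternating *rests* and *moves*, numbered by $j\ge j_0$. Rest $j$ has length at least $1$, and ends so late that $\alpha_n\le\beta_n/j^3$ from then on. This is possible because $d_n\le\beta_n$. Move $j$ follows rest $j$ and has length in $[1/j,2/j]$.

Define a continuous path $\xi(t)=q+\ell(t)u(t)$, with $\ell>0$ and $\ell(0)=R$, as follows.

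- During rest $j$, $u=u_j$, and $\ell^2$ changes linearly to the final value $R^2$.
- During move $j$, $u$ travels at constant speed along the quarter circle from $u_j$ to $u_{j+1}$, and $\ell^2$ decreases at rate $2M_2$.

Then $R^2/2\le\ell^2\le R^2$, $\ell(t)\to R$ and $\xi(t)\rightharpoonup q$. The points $x_n=\xi(t_n)$ satisfy

$$\|x_{n+1}-x_n\|^2=o(\alpha_n\beta_n), \tag{17}$$

$$\|x_{n+1}-q\|^2-\|x_n-q\|^2+2\alpha_n\langle Gx_n,x_n-q\rangle\le o(\alpha_n). \tag{18}$$

For (17), the speed of $\xi$ is bounded on rests and is $O(j)$ on move $j$. On moves, the left side of (18) is nonpositive. On rests, (18) follows from (16), because the slope of $\ell^2$ tends to zero.

Perturb each $x_n$, $n\ge2$, by at most $\min\{\alpha_{n-1},\alpha_n\}^2$, so that the points are distinct and lie in $C\setminus\{q\}$. This preserves (17), (18), $x_n\rightharpoonup q$ and $\|x_n-q\|\to R$. In particular, $\{x_n\}$ has no strongly convergent subsequence.

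*The mapping.* For $\eta_n\in(0,1]$, put

$$b_n=x_{n+1}-x_n+\alpha_nGx_n-\eta_n\alpha_n(x_n-q).$$

By (17), (18) and $\alpha_n=o(\beta_n)$,

$$2\langle b_n,x_n-q\rangle+\frac{\|b_n\|^2}{\beta_n}\le o(\alpha_n)-2\eta_n\alpha_n\|x_n-q\|^2,$$

where the term $o(\alpha_n)$ does not depend on $\eta_n$. Choose $\eta_n\to0$ so slowly that the right side is negative for all $n$ from some index $n_1$ on. Define

$$Ux_n=x_n+b_n/\beta_n\quad(n\ge n_1),\qquad Ux=q\quad\text{for all other }x.$$

Then $\|Ux-q\|<\|x-q\|$ for $x\ne q$. Hence $U$ is $\tau$-demicontractive and $\Omega=F(U)=\{q\}$.

Suppose that $a_k\rightharpoonup a$ and $a_k-Ua_k\to0$. Each $x_n$ occurs only finitely often among the $a_k$. So either $Ua_k=q$ infinitely often, or a subsequence of $\{a_k\}$ is a subsequence of $\{x_n\}$. In both cases $a=q$. Thus $I-U$ is demiclosed at zero.

Finally, $r_n=y_n=z_n=x_n$, and $g_n=x_n+b_n$ for $n\ge n_1$. Define $c_n$ so that Step 4 produces $x_{n+1}$. For $n\ge n_1$ this gives $c_n=\eta_n(x_n-q)+Db_n\to0$. Hence $\{x_n\}$ is a run. □

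We can now identify the coercive Lipschitz selection operators for which the conclusion of [2, Theorem 4.4], including the uniqueness of the limit, holds for all runs.

**Corollary 4.8.** *Assume Condition B.*

(i) *If Condition A holds and $G$ is strictly pseudomonotone on $\Omega$, then (4) has a unique solution $p$, and every run converges strongly to $p$.*

(ii) *Let $D$ be bounded and linear, $f$ Lipschitz, and $G$ coercive. Then the following are equivalent:*

- *for each problem satisfying (A1)–(A4), all runs converge strongly to the same point;*
- *$G$ is of class $(S)_+$ and strictly pseudomonotone on $H$.*

*Proof.* (i) Fix $q_0\in\Omega$. By (A5), there is a closed ball $B$ centred at $q_0$ such that $\langle Gx,x-q_0\rangle>0$ on $\Omega\cap\partial B$. (If $C$ is bounded, take this set to be empty.)

For a finite set $Q\subset\Omega\cap B$, Brouwer's theorem gives a point $p_Q\in VI(\operatorname{conv}Q,G)$. By pseudomonotonicity, $\langle Gq,q-p_Q\rangle\ge0$ for $q\in Q$. Weak compactness and Lemma 2.2(a) now give $p\in VI(\Omega\cap B,G)$. By the choice of $B$, the point $p$ is interior to $B$, so it solves (4). Strict pseudomonotonicity gives

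$$\langle Gq,q-p\rangle>0\qquad(q\in\Omega\setminus\{p\}),$$

which also proves uniqueness.

Given a run, choose $a\in\omega(x_n)$ farthest from $p$, and a trajectory $w:\mathbb R\to\omega(x_n)$ with $w(0)=a$. By (6), $\int_{-1}^0\langle Gw,w-p\rangle\le0$. Hence $w=p$ on $[-1,0]$. Thus $a=p$ and $\omega(x_n)=\{p\}$.

(ii) Sufficiency follows from (i), and $(S)_+$ is necessary by Theorem 4.7. Suppose that $G$ is of class $(S)_+$ but not strictly pseudomonotone. Then there are $x\ne y$ with $\langle Gx,y-x\rangle\ge0\ge\langle Gy,y-x\rangle$. Take $C=[x,y]$, $A=0$ and $U=I$. Both $x$ and $y$ solve (4), so both are limits of runs by Theorem 4.6(iii). □

The last theorem gives strong convergence with no monotonicity of any kind. The use of generic linear perturbations in part (ii) is classical in nonlinear programming [20]. Here $\Omega$ need not have any smoothness or algebraic structure.

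**Theorem 4.9.** *Assume Conditions A and B, and let $G=\nabla J$ with $J\in C^1(H)$. Let $\Sigma=VI(\Omega,G)$ be the set of stationary points of $J$ on $\Omega$.*

(i) *If $J(\Sigma)$ has empty interior, then $J(x_n)$ converges and $\operatorname{dist}(x_n,\Sigma)\to0$ for every run. If $\Sigma$ is countable, every run converges strongly to a point of $\Sigma$.*

(ii) *Suppose that $G$ is Lipschitz and satisfies the Gårding inequality*

$$\langle Gx-Gy,x-y\rangle\ge\nu\|x-y\|^2-\|K(x-y)\|^2\quad\forall x,y\in H, \tag{19}$$

*where $\nu>0$ and $K$ is a compact linear operator. Then there is a finite-dimensional subspace $E$, depending only on $\nu$ and $K$, with the following property. For Lebesgue almost every $v\in E$, every run with $f$ replaced by $f+v/\gamma$ converges strongly to a point of $VI(\Omega,G-v)$.*

*Proof.* (i) By Lemma 2.3, every trajectory satisfies

$$\frac d{dt}J(w(t))=-\|\dot w(t)\|^2\quad\text{a.e.} \tag{20}$$

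Also, $J$ is Lipschitz on bounded sets. Suppose that $J(r_n)$ does not converge. Choose $\mu\notin J(\Sigma)$ and $\mu'$ with

$$\liminf_nJ(r_n)<\mu<\mu'<\limsup_nJ(r_n).$$

There are $k_j>n_j\to\infty$ such that $J(r_{n_j})\le\mu$, $J(r_{k_j})\ge\mu'$, and $J(r_n)>\mu$ for $n_j<n\le k_j$. By (15), there is $T>0$ with $t_{k_j}-t_{n_j}\ge T$ for large $j$.

Lemma 4.5, with $s_j=t_{n_j}$, gives a trajectory $w$ with $J(w(0))=\mu$ and $J(w)\ge\mu$ on $[0,T]$. By (20), $w$ is constant on $[0,T]$. Hence $w(0)\in\Sigma$, contradicting the choice of $\mu$.

Thus $J(x_n)$ converges, and $J$ is constant on $\omega(x_n)$. By (20), every trajectory in $\omega(x_n)$ is constant. Theorem 4.6(i) then gives $\omega(x_n)\subset\Sigma$, and so $\operatorname{dist}(x_n,\Sigma)\to0$. If $\Sigma$ is countable, then $J(\Sigma)$ has empty interior, and the connected set $\omega(x_n)\subset\Sigma$ is a singleton.

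(ii) Choose a nonzero finite-dimensional subspace $E$ whose orthogonal projection $\Pi$ satisfies $\|K(I-\Pi)\|^2\le\nu/4$. With $\lambda=2\|K\|^2$, we have

$$\|Kx\|^2\le\lambda\|\Pi x\|^2+\frac\nu2\|x\|^2.$$

Thus $G+\lambda\Pi$ is Lipschitz and strongly monotone with constant $\nu/2$. For $\zeta\in E$, the set $VI(\Omega,G+\lambda\Pi-\zeta)$ therefore consists of one point $S(\zeta)$. Adding the inequalities for two values of $\zeta$ shows that $S$ is $(2/\nu)$-Lipschitz. Hence

$$h:E\to E,\qquad h(\zeta)=\zeta-\lambda\Pi S(\zeta),$$

is Lipschitz.

Let $v\in E$ and $x\in VI(\Omega,G-v)$. Then $\zeta=v+\lambda\Pi x$ satisfies $S(\zeta)=x$ and $h(\zeta)=v$. Consequently

$$VI(\Omega,G-v)\subset S\big(h^{-1}(v)\big).$$

By Lemma 2.2(d), this set is countable for almost every $v$. The operator $G-v$ is the gradient of $J-\langle v,\cdot\rangle$ and satisfies (A5) and (A6), so (i) applies. □

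**Remark 4.10.**

(i) Inequality (19) itself implies (A6). In finite dimensions every Lipschitz operator satisfies (19), and one may take $E=H$.

(ii) By Remark 3.2, Corollary 4.8(i) contains [2, Theorem 4.4] as corrected in Remark 3.3. It also covers, for Algorithm 3.1, the classes of selection operators used in [7] and [8].

(iii) In contrast to [10], Theorems 4.6 and 4.9 make no assumption on the generated sequence. In contrast to [11], they need no inner loop. They also hold in infinite dimensions.

(iv) All the sufficiency statements apply to the exact method $c_n=0$. The necessity statements use runs with errors $c_n\to0$. We do not claim necessity for the exact method alone.

## 5 Examples

Both examples are analytical. We take $D=I$ and $\gamma=1$, and assume Condition B.

**Example 5.1.** Let $C$ be the closed unit ball of $\mathbb R^3$. For $x=(\xi_1,\xi_2,\xi_3)$, put

$$Ax=(0,0,\xi_3),\qquad Ux=(\xi_1,\xi_2,-2\xi_3).$$

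Then $U$ is $\frac13$-demicontractive, and $\Omega$ is the unit disc in the plane $\xi_3=0$.

First let $f(x)=2x-a$, where $a=(\frac12,0,0)$. This mapping doubles distances, and $G$ is the gradient of the concave function $-\frac12\|x-a\|^2$. The stationary points on $\Omega$ are $a$ and $(\pm1,0,0)$. By Theorem 4.9(i), every run converges to one of them.

Next let $f=I-G$, with $Gx=(\xi_2-\xi_1,-\xi_1-\xi_2,0)$. The only solution of (4) is $0$. However, $w(t)=(\cos t,\sin t,0)$ satisfies $\dot w+Gw=-w$, so it is a periodic trajectory. By Theorem 4.6(iii), some run has the whole boundary circle as its cluster set. Thus uniqueness of the solution of (4) does not ensure convergence.

**Example 5.2.** Let $H=L^2([0,1])$, let $(Tx)(t)=\int_0^tx(s)\,ds$, and put

$$J(x)=\frac12\|x\|^2+\mu\int_0^1\cos\big((Tx)(t)\big)\,dt,\qquad f(x)=\mu T^*\sin(Tx),\qquad\mu>0.$$

The mapping $f$ is Lipschitz and has bounded range. The operator $G=I-f=\nabla J$ is coercive and satisfies (19) with $\nu=1$ and $K=\sqrt\mu\,T$. Hence Theorems 4.6 and 4.9(ii) apply for every $\mu$ and all $C,A,U$ satisfying (A1)–(A4).

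On the other hand, $G0=0$, and the constant function $x\equiv s$ gives

$$\langle Gx,x\rangle=(1-\mu/3)s^2+o(s^2)\qquad(s\to0).$$

So for $\mu>3$ the operator $G$ is not even pseudomonotone.

## 6 Conclusion

Under Conditions A and B, the viscosity term in the inertial Tseng method does not need a contraction. Condition $(S)_+$ provides compactness of the iterates, and the projected dynamics on $\Omega$ governs their limit sets. For Lipschitz $f$, with vanishing errors allowed, both statements have exact converses. For gradients of nonconvex functions, we obtained strong convergence when the stationary set is countable, and for almost every suitable shift when the gradient is Lipschitz and satisfies a Gårding inequality. We have not weakened the assumptions on $A$ and $U$, and we obtain no rate of convergence.
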